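# Dual Network Structure in Stochastic Ground Holding with Flight-Dependent Costs: A Characterization and a Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ball, Hoffman, Odoni and Rifkin found dual network structure in the static, single-airport stochastic ground holding problem when all flights pay one rate for ground delay. We give each flight its own ground cost curve, keep the airborne cost common, and determine when the structure survives. Two curves *interleave* if, after a vertical shift, they cross three times. We prove that three properties of a rational cost table are equivalent: no two curves interleave; the table lists distances in a planar directed graph with the periods in order on its outer face; and the linear programming relaxation has an integer optimum for every choice of the remaining data. For such tables the problem has a dual network formulation and is solvable in polynomial time. For any fixed family of efficiently computable delay cost functions, one interleaving pair of translates makes the problem NP-hard when the number of scenarios is part of the input. In particular, if flights pay arbitrary positive multiples of one such function, finite and nondecreasing, the problem is polynomial when the marginal cost of delay is log-concave and NP-hard otherwise.

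## 1 Introduction

This paper examines what becomes of the stochastic flow model of Ball, Hoffman, Odoni and Rifkin [2] when its units of supply are no longer interchangeable. In that model a unit waits in a first state, is converted in one of the periods $1,\dots,T$, and then waits in a second state until a random demand absorbs it. All units pay the same holding costs.

We introduce a finite set $F$ of types. Type $f$ has a *cost curve* $g_f:\{1,\dots,T\}\to\mathbb Q_{\ge0}\cup\{\infty\}$, not identically $\infty$, where $g_f(t)$ is the first-state cost of a unit converted in period $t$. Together the curves form the *cost table* $g$. We assume $T\ge2$.

The remaining data are supplies $S_f$, conversion costs $c_t$, second-state holding costs $r_t\ge0$, and demand scenarios $(D_{1q},\dots,D_{Tq})$ with probabilities $p_q$, $q=1,\dots,Q$. Supplies and demands are nonnegative integers, and the other data are rational. The variables are

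$$
\begin{aligned}
u_{ft}&=\text{units of type } f \text{ converted in period } t\quad(\text{omitted if } g_f(t)=\infty),\\
x_t&=\text{all units converted in period } t,\\
z_{tq}&=\text{units waiting in the second state after period } t \text{ in scenario } q.
\end{aligned}
$$

The integer program, which we call FGHP, is

$$\text{Min}\ \sum_{f,t}g_f(t)u_{ft}+\sum_t c_tx_t+\sum_{t,q}p_qr_tz_{tq}\tag{1}$$

subject to

$$\sum_t u_{ft}=S_f,\qquad x_t=\sum_f u_{ft},\tag{2}$$

$$z_{t-1,q}+x_t-z_{tq}\le D_{tq}\qquad(z_{0q}=0),\tag{3}$$

$$u,\ z\ge0\ \text{ and integer}.\tag{4}$$

An instance is *pure* if $c=0$ and all $r_t$ equal one number $a>0$.

The constraint matrix of FGHP is not totally unimodular in general. We ask which cost tables nevertheless conceal a dual network problem, that is, one whose constraints all bound the difference of two variables. The answer depends only on pairs of curves.

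**Definition.** Curves $A$ and $B$ *interleave* if, possibly after exchanging their names, there are a number $\theta$ and periods $t_1<t_2<t_3<t_4$ such that

$$A(t_i)<B(t_i)+\theta\quad(i=1,3),\qquad A(t_i)>B(t_i)+\theta\quad(i=2,4).\tag{5}$$

Here $\infty<\infty$ is false. We may always take $\theta$ rational.

Section 2 explains what this condition means for ground holding and reviews earlier work. In Section 3 we show that an interleaving pair always produces an integrality gap in some pure instance. Every table without such a pair comes from a planar network and gives a dual network problem. We then derive the complexity dichotomy. Section 4 deals with computation.

## 2 Application to Ground Holding with Unequal Costs

In a ground delay program the units are flights bound for one airport, and the two states are waiting on the ground and waiting in the air. The demand $D_{tq}$ is the landing capacity under weather scenario $q$, and $x$ is the vector of planned acceptance rates. Instances are pure, with $a$ the cost of a period of airborne delay. A last period of unlimited capacity may be included to receive the flights left over.

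A flight scheduled for period $s$, with delay cost function $\psi$, has the curve

$$\psi^s(t)=\psi(t-s)\ \text{ for } t\ge s,\qquad \psi^s(t)=\infty\ \text{ for } t<s.$$

We call $\psi^s$ a *translate* of $\psi$. In [2], one linear $\psi$ serves all flights. In practice the cost of delay varies with the aircraft and its passengers, and it need not be linear.

A small example shows what can go wrong. Two flights are scheduled for periods 1 and 2. They pay 1 and 2 per period on the ground, and neither may be held more than two periods. Their curves are

$$A=(0,1,2,\infty),\qquad B=(\infty,0,2,4),\tag{6}$$

which interleave with $\theta=\tfrac12$. Let $a=4$, and take four equally likely capacity vectors $(0,1,2,2)$, $(2,0,1,2)$, $(0,0,0,2)$ and $(2,2,0,2)$. The expected airborne cost is

$$4x_1+3x_2+2x_3+(x_1+x_2-1)^++(x_2+x_3-1)^+ .$$

The best integer plan costs 8. Splitting the first flight equally between periods 1 and 3, and the second between periods 2 and 4, costs 7.5. We will see that these two rates and this delay limit already make the problem strongly NP-hard.

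Much heterogeneity is harmless, however. Suppose flight $f$ pays $w_f\psi(d)$ for a delay of $d$ periods, with arbitrary weights $w_f>0$ and an arbitrary schedule. The relaxation has an integer optimum if $\psi$ is linear, a power $d^\alpha$ with $\alpha\ge1$, or an increasing exponential. The same holds for a linear cost after a grace period, and for a fixed penalty for missing an on-time threshold. Each of these functions has a log-concave marginal cost, and Corollary 9 shows that this is the exact requirement among finite nondecreasing functions.

The pure case of FGHP is essentially the multi-class model of Richetta and Odoni [14]. The closest earlier result is due to Kotnyek and Richetta [9], who prove integrality for a common ground cost function with nondecreasing marginal cost. Glover and Ball [8] exploit Monge structure in a related model. For scheduling jobs of equal length, Baptiste [3] and Kravchenko and Werner [10] give polynomial algorithms when any two cost functions have a monotone difference. Van den Akker, Diepen and Hoogeveen [1] identify alternating pieces of two jobs as the obstacle to rounding a fractional schedule.

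Our work goes beyond these results in three respects. First, our condition is necessary as well as sufficient. Second, it admits differences that are not monotone, as with weighted squared delays. Third, its failure implies NP-hardness for every family of delay cost functions. We know of no earlier hardness result for the static single-airport problem.

The planar part of the argument has separate antecedents. That planar distances cannot interleave is a familiar consequence of crossing paths, used for example by Li and Parter [12]. We need the converse. Chang and Ophelders [4] and Chen and Tan [5] prove converses of this kind when all terminals lie on the outer face, whereas our flights may lie anywhere inside. Our tool is the tiling theorem of Oh, Postnikov and Speyer [13]. Its use for integer vectors was suggested by the membranes of Lam and Postnikov [11].

## 3 Theoretical Results

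The main results are Theorem 4, which builds a planar network from the cost table, and Theorem 8, the dichotomy. We begin with the negative direction.

Write $x[s,t]=x_s+\dots+x_t$. For given $x$, the least feasible $z$ satisfies $z_{tq}=(z_{t-1,q}+x_t-D_{tq})^+$. The *airborne cost* of $x$ is the last sum in (1) at this $z$.

**Lemma 1** *Fix a number $n$ of flights, a rational linear function $\ell(x)=\sum_t\ell_tx_t$, a positive integer $W$, and $L$ equations $x[s_i,s_i']=k_i$ with integers $k_i\ge0$. There are a rate $a$ and a distribution on $L+T$ scenarios for which the airborne cost of every real $x\ge0$ with $x[1,T]=n$ is*

$$\ell(x)+W\sum_{i=1}^L\bigl|x[s_i,s_i']-k_i\bigr|+\text{constant}.$$

**Proof.** For an equation $x[s,s']=k$, use the scenario with capacity 0 in periods $s,\dots,s'-1$, capacity $k$ in period $s'$, and capacity $n$ elsewhere. Its total queue is

$$\sum_{t=s}^{s'-1}x[s,t]+(x[s,s']-k)^+ .$$

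Give each of these scenarios weight $2W$. Since $2v^+=|v|+v$, their weighted sum is the required sum of absolute values, plus a linear function $\sum_t\lambda_tx_t$, plus a constant.

For each $t$, also use the scenario with capacity 0 in period $t$ and $n$ elsewhere. Its total queue is $x_t$. Give it weight $\ell_t-\lambda_t+\Lambda$, where the integer $\Lambda$ makes all these weights positive. The contribution of $\Lambda$ is the constant $\Lambda n$. Finally, let $a$ be the sum of all the weights, and divide the weights by $a$ to obtain probabilities. ■

We omit the constant whenever we apply this lemma.

**Theorem 2** *If two curves of $g$ interleave, then for some pure instance with two flights the LP relaxation of FGHP has no integer optimal solution.*

**Proof.** Take one flight with curve $A$ and one with curve $B$, as in (5). The numbers $\mu_i=\min\{A(t_i),B(t_i)+\theta\}$ are finite. Put $\ell(x)=-\sum_i\mu_ix_{t_i}$.

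We have $A(t_i)-\mu_i\ge0$, with equality exactly for odd $i$. Likewise $B(t_i)-\mu_i\ge-\theta$, with equality exactly for even $i$. Hence any plan that uses only these four periods satisfies

$$\text{ground cost}+\ell(x)\ \ge\ -\theta.\tag{7}$$

Equality holds exactly when the first flight uses only $t_1,t_3$ and the second uses only $t_2,t_4$.

Apply Lemma 1 with the equations $x[t_1,t_2]=1$, $x[t_2,t_3]=1$, and $x_t=0$ for $t\notin\{t_1,\dots,t_4\}$. Splitting each flight equally between its two periods satisfies all the equations and costs $-\theta$.

For large $W$, an integer plan that violates an equation costs more than $-\theta$. An integer plan of cost at most $-\theta$ would therefore satisfy the equations and attain equality in (7). With $\alpha=x_{t_1}$ and $\beta=x_{t_2}$, this gives $\alpha+\beta=1$ and $\beta+(1-\alpha)=1$. Thus $\alpha=\beta=\tfrac12$, a contradiction. ■

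A *disc network* is a finite directed graph, drawn without crossings in a closed disc, with nonnegative rational arc lengths. It has distinct nodes $\tau_1,\dots,\tau_T$ in this order on the boundary, and nodes $v_f$, $f\in F$, anywhere in the disc. It *realizes* $g$ if the distance from $v_f$ to $\tau_t$ equals $g_f(t)$ for all $f$ and $t$. Distance $\infty$ means that there is no path.

Two $k$-subsets $I,J$ of $\{1,\dots,N\}$ are *weakly separated* if no four cyclically ordered elements belong alternately to $I\setminus J$ and $J\setminus I$. Put $P(I)=\sum_{i\in I}(i,i^2)\in\mathbb R^2$. We use the following result of [13], in the form given in [6, Section 2.3 and Theorem 2.7].

**Theorem 3 (Oh, Postnikov and Speyer)** *Let $2\le k\le N-2$, and let $\mathcal C$ be an inclusion-maximal family of pairwise weakly separated $k$-subsets. Then $|\mathcal C|=k(N-k)+1$. The points $P(I)$, $I\in\mathcal C$, are the vertices of a subdivision of a convex $N$-gon into convex polygons. The corners of the $N$-gon correspond, in order, to the cyclic intervals of size $k$. The cells correspond to those families $\{I\in\mathcal C:I\supset K\}$ with $|K|=k-1$, and $\{I\in\mathcal C:I\subset K\}$ with $|K|=k+1$, that have at least three members. The sides of a cell join members that are consecutive in the cyclic order of the element added to, or removed from, $K$.*

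In particular, adjacent sets differ by one exchange. Also, the graph of the subdivision does not change when $1,\dots,N$ are renumbered cyclically.

**Theorem 4** *If no two curves of $g$ interleave, then some disc network realizes $g$.*

**Proof.** Scale the table so that its finite entries are integers, and subtract from each curve its minimum. At the end, the minimum is restored by attaching a new node $v_f$ through a single arc, and the scaling is undone. Steps 1–3 treat tables whose entries are all finite. Step 4 treats the general case.

*Step 1: from curves to sets.* Read periods modulo $T$, and choose an integer $R$ greater than every $|g_f(t+1)-g_f(t)|$. Put $N=2RT$ and $k=RT$. Divide $\{1,\dots,N\}$ into consecutive blocks $E_1,\dots,E_T$ of size $2R$. Every $k$-set $I$ determines a curve $b_I$ by

$$b_I(t+1)-b_I(t)=|I\cap E_t|-R,\qquad \min_t b_I(t)=0.\tag{8}$$

This is consistent because the increments sum to zero. Let $I_f$ consist of the first $R+g_f(t+1)-g_f(t)$ elements of each $E_t$. Then $|I_f|=k$ and $b_{I_f}=g_f$.

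We claim that any two sets $I_f,I_h$ are weakly separated. Their intersections with each block are nested, so no block meets both $I_f\setminus I_h$ and $I_h\setminus I_f$. Four alternating elements would therefore lie in four distinct blocks. The difference $e=g_f-g_h$ would then have four increments with signs $+,-,+,-$ in cyclic order.

These four steps cut the cycle of periods into four arcs. Two are high arcs, entered by a rise and left by a fall, and the other two are low arcs. Each high arc borders each low arc, so the maximum of $e$ on either high arc exceeds the minimum of $e$ on either low arc. A value $\theta$ below both maxima and above both minima shows that $g_f$ and $g_h$ interleave. This proves the claim.

*Step 2: the network.* Extend $\{I_f\}$ to a maximal weakly separated family $\mathcal C$, and take the plane graph of Theorem 3. Replace each edge by two opposite arcs. Give the arc from $I$ to $J$ the length

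$$\operatorname{len}(I,J)=\max_s\,\bigl(b_I(s)-b_J(s)\bigr).$$

This is nonnegative, as one sees by choosing $s$ with $b_J(s)=0$.

Let $v_f=I_f$, and let $\tau_t$ be the cyclic interval of size $k$ that begins at the first element of $E_t$. The $\tau_t$ are distinct corners in the required order. Read cyclically from $t$, the increments of $b_{\tau_t}$ are nonincreasing and sum to zero. Their partial sums are therefore nonnegative, and so $b_{\tau_t}(t)=0$.

*Step 3: the distances.* We show that the distance from any $I\in\mathcal C$ to $\tau_t$ is $b_I(t)$. Every arc satisfies

$$\operatorname{len}(I,J)\ge b_I(t)-b_J(t),\tag{9}$$

so every path from $I$ to $\tau_t$ has length at least $b_I(t)$.

To find a path of that length, renumber the ground set cyclically so that $E_t$ begins at 1. Draw the same graph with the new points $P(I)$. Now $\tau_t=\{1,\dots,k\}$ is the unique $k$-set whose point has the least first coordinate.

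Let $I\ne\tau_t$. The segment from $P(I)$ to $P(\tau_t)$ lies in the polygon, so an initial part of it lies in a convex cell with vertex $P(I)$. The first coordinate decreases along this segment. It therefore decreases along one of the two sides of the cell at $P(I)$. That side leads to a set $J$ obtained from $I$ by replacing one element with a smaller one.

Consequently $|J\cap U|\ge|I\cap U|$ for every initial segment $U$ of the ground set. Taking $U=E_t\cup\dots\cup E_{s-1}$ and summing (8) gives

$$b_J(s)-b_J(t)\ge b_I(s)-b_I(t)\qquad\text{for all } s.$$

Thus the arc from $I$ to $J$ attains equality in (9). Repeat this step. The first coordinate decreases each time, so we reach $\tau_t$, along a path of length $b_I(t)$.

*Step 4: infinite entries.* Let $C$ be the largest finite entry, put $M=|F|TC+1$, and define

$$\hat g_f(t)=\min_{1\le s\le T}\bigl(g_f(s)+M|t-s|\bigr).$$

This table is finite. It agrees with $g$ on the finite entries of $g$, and it is at least $M$ on the others.

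It can be computed by a forward sweep and a backward sweep of the following operation: choose adjacent periods $t,t'$, and replace every $g_f(t)$ by $\min\{g_f(t),g_f(t')+M\}$. We check that this operation cannot create an interleaving pair.

If $A(t)<B(t)+\theta$ holds afterwards, then the same inequality held beforehand at $t$ or at $t'$, whichever attains the new value of $A(t)$. The same is true of the reverse inequality. So in four periods witnessing (5) after the operation, we may keep $t$ or replace it by $t'$. In the latter case $t'$ is not already a witness, since an adjacent witness would carry the opposite inequality. The order of the witnesses is preserved, and they satisfy (5) before the operation.

Steps 1–3 therefore realize $\hat g$. For each finite entry $g_f(t)$, keep one shortest path from $v_f$ to $\tau_t$, and delete all arcs on none of these paths. The finite entries are still realized. The remaining arcs have total length at most $|F|TC<M$. If $g_f(t)=\infty$, every path from $v_f$ to $\tau_t$ had length at least $M$, so no such path remains. ■

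**Theorem 5** *Suppose a disc network realizes $g$. Then every instance of FGHP with table $g$ can be reformulated as a dual network problem with integer right-hand side, whose constraint matrix depends only on the network and on $Q$. The LP relaxation of FGHP has an integer optimal solution.*

**Proof.** Delete the nodes that reach no $\tau_t$. Add a sink $\omega$ outside the disc and an arc of length 0 from each $\tau_t$ to $\omega$. The result is a connected plane graph.

Consider nonnegative flows $y$ that send $S_f$ units from each $v_f$ to $\omega$, and let $x_t$ be the flow on $(\tau_t,\omega)$. Routing along shortest paths turns a fractional assignment $u$ into a flow with the same $x$ and the same ground cost. Path decomposition turns a flow into an assignment with the same $x$ and no greater cost. Both operations preserve integrality, so we may replace $u$ by $y$.

Fix one integer flow $y^0$, with values $x^0_t$ on the sink arcs. A vector $y$ satisfies flow conservation exactly when $y-y^0$ is a circulation. By planar duality, this means that

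$$y_e=y^0_e+\pi(\operatorname{left}e)-\pi(\operatorname{right}e)$$

for some function $\pi$ on the faces. The sink arcs enter $\omega$ in chronological order. After reflecting the drawing if necessary, we can name the faces around $\omega$ as $\phi_0,\phi_1,\dots,\phi_T=\phi_0$, not necessarily distinct, so that

$$x_t=x_t^0+\pi(\phi_t)-\pi(\phi_{t-1}).\tag{10}$$

Substitute $\sigma_{tq}=\pi(\phi_t)-z_{tq}$, where $\sigma_{0q}$ stands for $\pi(\phi_0)$. The constraints $y\ge0$, $z\ge0$ and (3) become, respectively,

$$
\begin{aligned}
\pi(\operatorname{right}e)-\pi(\operatorname{left}e)&\le y^0_e,\\
\sigma_{tq}-\pi(\phi_t)&\le0,\\
\sigma_{tq}-\sigma_{t-1,q}&\le D_{tq}-x_t^0 .
\end{aligned}
$$

The objective is affine in $(\pi,\sigma)$, and its minimum is finite. The system is totally unimodular, so the minimum is attained at an integer point. This point gives integer $y$ and $z$, and hence an integer optimum of the relaxation of FGHP. ■

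Theorems 2, 4 and 5 together give the characterization.

**Corollary 6** *For a cost table $g$, the following are equivalent.*

1. *No two curves interleave.*
2. *A disc network realizes $g$.*
3. *The LP relaxation of every instance with table $g$ has an integer optimal solution.*
4. *The LP relaxation of every pure two-flight instance with table $g$ has an integer optimal solution.*

The implication from 1 to 3 extends to real tables. For a fixed pattern of infinite entries, the tables satisfying 1 form a finite union of rational polyhedra, in which rational tables are dense. The integer and LP optimal values are both continuous in the finite entries.

**Corollary 7** *If no two curves interleave, FGHP can be solved in polynomial time.*

**Proof.** By solving $T+1$ linear programs, find the lexicographically least $x$ among the optima of the relaxation. For sufficiently small rational $\varepsilon>0$, it is the only optimal $x$ when each $c_t$ is increased by $\varepsilon^t$. By Corollary 6 it is integer. A transportation problem then gives an integer $u$, and the queue recursion gives $z$. ■

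For the dichotomy, a *delay cost function* is a map $\psi:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}\cup\{\infty\}$ such that $\psi(0)$ is finite and $\psi(d)$ is computable in time polynomial in $d$. We regard its translates as functions on $\mathbb Z$. For a set $\Psi$ of such functions, GH($\Psi$) is the pure problem in which every curve is the restriction of some $\psi^s$ with $\psi\in\Psi$ and $1\le s\le T$. The table and the scenarios are listed in the input.

**Theorem 8** *If no two translates of members of $\Psi$ interleave, then GH($\Psi$) is solvable in polynomial time. Otherwise it is NP-hard, even if at most two members of $\Psi$ are used and all data other than the cost table are written in unary.*

**Proof.** The first assertion follows from Corollary 7. For the second, we reduce from one-in-three satisfiability without negated variables, which is NP-complete [7, problem LO4].

Let translates $A,B$ satisfy (5). Shift them together so that the earlier scheduled period is 1, and put $H=t_4$. Both scheduled periods lie in $\{1,\dots,H\}$. Make one block of $H$ periods for each variable, followed by one for each clause, and number the blocks $j=0,\dots,m-1$. Block $j$ has two flights, with curves $A(t-jH)$ and $B(t-jH)$. With $\mu_i$ as in Theorem 2, put

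$$\ell(x)=-\sum_{j,i}\mu_i\,x_{jH+t_i}.$$

We now list the equations for Lemma 1. First, require $x_t=0$ unless $t$ has the form $jH+t_i$, and require $x[1,(j+1)H]=2(j+1)$ for every $j$. Only $2(j+1)$ flights are scheduled by period $(j+1)H$, so these equations keep each flight in its own block.

By (7), an integer plan satisfying them has ground cost plus $\ell(x)$ at least $-m\theta$. Equality holds exactly when, in each block, the first flight takes position $t_1$ or $t_3$ and the second takes $t_2$ or $t_4$. In that case let $\alpha_j,\beta_j\in\{0,1\}$ indicate that the first and second flight, respectively, take the earlier position. Writing $\xi_j^i=x[1,jH+t_i]-2j$, we have

$$\xi_j^1=\alpha_j,\qquad \xi_j^2=\alpha_j+\beta_j,\qquad \xi_j^3=1+\beta_j .$$

Second, for each variable block $j$, require $\xi^2_j=1$. This says that $\beta_j=1-\alpha_j$.

Third, for a clause block $j$ whose variables have blocks $j_1,j_2,j_3$, require

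$$\xi_j^1=\xi_{j_1}^1,\qquad \xi_j^3=\xi_{j_2}^1+1,\qquad \xi_j^2=\xi_{j_3}^3-1 .$$

Since $j>j_1,j_2,j_3$, each of these sets the sum of $x$ over an interval equal to a positive integer. They say that $\alpha_j=\alpha_{j_1}$, $\beta_j=\alpha_{j_2}$ and $\alpha_j+\beta_j=1-\alpha_{j_3}$. They can thus be met exactly when $\alpha_{j_1}+\alpha_{j_2}+\alpha_{j_3}=1$.

Apply Lemma 1 with the least integer $W>2m\max_i|\mu_i|+m|\theta|$. Ground costs are nonnegative, so an integer plan that violates an equation costs more than $-m\theta$. Hence a plan of cost at most $-m\theta$ exists exactly when the formula has a one-in-three assignment.

The numbers $H$, $\theta$ and $\mu_i$ are constants. The weights in Lemma 1 therefore have a fixed denominator and polynomially bounded magnitude, which gives the assertion about unary data. ■

The hardness persists under the convention that the last period has unlimited capacity, provided both functions grow at least linearly (infinite values are allowed). To see this, append idle periods with equations $x_t=0$, apply Lemma 1, and then add the unlimited period. Neither $\Lambda$ nor the omitted constant need depend on the number of idle periods. Polynomially many of them therefore make the ground cost of using the last period exceed the target value.

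We can now identify the tractable shapes. For a finite nondecreasing $\psi$, let $\delta(d)=\psi(d+1)-\psi(d)$. A sequence has a *valley* if some term is smaller than both an earlier and a later term, and it is *unimodal* if it has none. We call $\delta$ *log-concave* if its support is an interval and $\delta(d+1)^2\ge\delta(d)\delta(d+2)$ for all $d$.

**Corollary 9** *Let $\psi$ be a finite nondecreasing delay cost function.*

*(a) If all flights use $\psi$, the pure problem is polynomial when $\delta$ is unimodal and NP-hard otherwise.*

*(b) If flights use arbitrary positive rational multiples of $\psi$, the pure problem is polynomial when $\delta$ is log-concave and NP-hard otherwise.*

*In each case, the stated condition holds exactly when the LP relaxation always has an integer optimum.*

**Proof.** Consider $A=w\psi^s$ and $B=w'\psi^{s+k}$ with $k\ge0$, and let $e=A-B$ on $t\ge s+k$. If $e$ has no valley, then each set $\{t:A(t)>B(t)+\theta\}$ is an interval, so the curves do not interleave. This covers $k=0$, where $e$ is monotone. If $k\ge1$ and $e$ has a valley, then the period $s$ and the three periods of the valley satisfy (5).

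A valley exists exactly when a negative increment precedes a positive one. So an interleaving pair exists exactly when, for some $k\ge1$, some $d<d'$ and some permitted $w,w'$,

$$w\,\delta(d+k)<w'\delta(d)\qquad\text{and}\qquad w\,\delta(d'+k)>w'\delta(d').\tag{11}$$

(a) Here $w=w'$. A valley of $\delta$ gives (11) with $k=1$. Conversely, (11) implies

$$\min\{\delta(d+k),\delta(d')\}<\min\{\delta(d),\delta(d'+k)\}.$$

Both $d+k$ and $d'$ lie strictly between $d$ and $d'+k$, so $\delta$ has a valley.

(b) Positive rational $w,w'$ satisfying (11) exist exactly when

$$\delta(d+k)\,\delta(d')<\delta(d)\,\delta(d'+k).\tag{12}$$

If $\delta$ is log-concave and the right side is positive, then $\log\delta$ is finite and concave on $[d,d'+k]$, which excludes (12). If $\delta$ is not log-concave, there are two cases. A failure of the three-term inequality is (12) with $k=1$ and $d'=d+1$. A zero at $j$ between positive terms at $i<j<l$ gives (12) with $d=i$, $k=j-i$ and $d'=l-k$.

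Now apply Theorem 8 and Corollary 6. ■

**Corollary 10** *With the number of scenarios part of the input, the pure problem is strongly NP-hard for two linear ground rates and a common delay limit of two periods. It is also strongly NP-hard for the two finite convex delay costs $\max\{d,3d-4\}$ and $2d$.*

**Proof.** Apply Theorem 8 to the curves (6), and to the curves $(0,1,2,5)$ and $(\infty,0,2,4)$, each with $\theta=\tfrac12$. In both cases the finite table entries are integers of size $O(T)$. ■

Thus the integrality theorem for one convex cost function does not extend to two.

## 4 Implementation

For integer costs, the network of Theorem 4 has size polynomial in $|F|$, $T$ and the largest finite cost. We have not proved a bound independent of the costs. The algorithm of Corollary 7 is unaffected, since it never builds the network.

For linear costs with rates $w_1>\dots>w_K\ge0$, a small network is available. Use a $K\times T$ grid with arcs $(k,t)\to(k,t+1)$ of length $w_k$ and arcs $(k+1,t)\to(k,t)$ of length 0. Let $\tau_t=(1,t)$, and place a flight with rate $w_k$ and scheduled period $s$ at $(k,s)$. It can move only into more expensive rows, so its distance to $\tau_t$ is $w_k(t-s)$ for $t\ge s$. By Theorem 5, optimal acceptance rates come from the dual of one minimum cost flow problem with $O((K+Q)T)$ nodes and arcs. The case $K=1$ is the model of [2].

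By (10), integer bounds on sums $x[s,t]$ are also difference constraints. Theorem 5 and Corollary 7 therefore hold for feasible instances with such bounds added, for example limits on planned arrivals in every rolling hour.

This also applies to nonpreemptive scheduling of $n$ jobs with a common integer length $p$ and integer release dates $s_j$ on $m$ identical machines. For nondecreasing costs, it suffices to consider the start times $s_j+ip$ with $0\le i<n$. The machine constraint is that at most $m$ jobs start in any half-open window of length $p$. The problem is thus polynomial whenever the cost curves are nondecreasing after release and no two interleave. By the proof of Corollary 9(b), this includes minimizing the weighted sum of squared flow times, which does not meet the monotone difference condition of [3, 10].
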